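# Convergence of FedSRCVaR without Bounding Client Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSRCVaR trains a group-fair model in a federation where the sensitive groups are unknown. Its convergence guarantee was derived from a general theorem on federated averaging, whose proof follows a virtual sequence of averaged iterates and solves a recursion for the drift between clients. We give a self-contained proof that needs neither device. We bound the error of one communication round in two ways. One bound increases and the other decreases with the same mean squared distance, so that distance never has to be estimated. The argument applies directly to the server's iterates, and it gives the published rate, with the published learning rate and constants no larger. The printed statement needs two corrections, an index shift in the output and a missing term in the smoothness constant. We show by example that it fails without either one.

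## 1 Introduction

In federated learning, several clients fit one model while their data stay local. Each client takes a few stochastic gradient steps, and a server averages the results (McMahan et al., 2017). Papadaki et al. (2024) use this scheme to protect every sufficiently large subpopulation without group labels. Their algorithm, FedSRCVaR, minimizes a smoothed mixture of the mean loss and its conditional value-at-risk.

Their main theoretical result (their Lemma 5.6) bounds the optimization error after $T$ rounds of $\tau$ local steps. Its proof substitutes constants into Theorem 1 of Wang et al. (2021), which contains the difficulty. That theorem concerns the *shadow sequence*, the mean of the client iterates after every local step. FedSRCVaR never computes this sequence. It outputs an average of server iterates, and it clips one coordinate in each round.

In this work, we prove the bound from first principles. Let $e$ be the error left in one round after removing the usual telescoping term. Let $Q$ be the mean squared distance from the local iterates to the average formed at the *end* of the round. With learning rate $\eta$ and smoothness parameter $L$, we show

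$$
e\le(\text{averaged noise})+LQ
\qquad\text{and}\qquad
e\le(\text{local noise and heterogeneity})-\frac{Q}{6\eta\tau}.
$$

The first inequality treats the round as one gradient step. The second treats each client as running ordinary stochastic gradient descent (SGD). We use the first when $Q$ is small and the second when it is large.

**Main Contributions.** We prove the convergence guarantee of FedSRCVaR (Theorem 5.7) without a shadow sequence, a drift recursion, or co-coercivity of gradients. The tools are the tangent lower bound, the quadratic upper bound and the Cauchy–Schwarz inequality. The proof covers the server iterates and the clipping step, which the imported theorem does not. We also identify two necessary corrections to the printed statement, and give conditions under which it holds verbatim.

## 2 Related Work

**Analyses through Client Drift.** The standard analysis of local SGD compares the shadow sequence with centralized SGD (Stich, 2019; Khaled et al., 2020). The rate considered here is due to Woodworth et al. (2020), and the shortest earlier proof we know is that of Wang et al. (2021). These proofs establish a progress inequality for the shadow sequence and then bound the disagreement between clients. The second part couples two clients, uses co-coercivity to show that a gradient step is nonexpansive, and unrolls a recursion with growth factor about $1+1/\tau$. We never couple two trajectories, and we prove no bound on their disagreement.

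**A Round as One Step.** Karimireddy et al. (2020) treat a whole round as one inexact gradient step, using the three-point inequality in Eq. 8 below. They bound how far the clients move from the start of the round, which requires $\eta=O(1/(L\tau))$. Our first inequality follows their viewpoint, but measures distances from the end of the round and allows $\eta\le1/(4L)$.

**Analyses of Individual Clients.** Averaging single-client bounds leaves a negative multiple of the dispersion of the client endpoints, and this term can absorb a heterogeneity error. The idea appears in Jiang et al. (2024) and, closest to our use, in the SCAFFOLD analysis of Tovmasyan et al. (2026), who reach the endpoints by suffix averaging. Patel et al. (2026) give a single-client style bound for local SGD whose heterogeneity term decays as $T^{-1/2}$ and whose noise term does not improve with the number of clients. Our second inequality belongs to this family. To our knowledge, the new step is to extract the whole term $-Q$ from it and play this against the first inequality. This recovers both the $T^{-2/3}$ terms and the gain from averaging over clients.

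## 3 Problem Formulation

There are $K$ clients. Client $k$ holds a dataset $D_k$ of size $n_k$, and has weight $p_k=n_k/n$, where $n=\sum_kn_k$. Fix a group size $\rho\in(0,1)$ and a trade-off parameter $\epsilon\in[0,1]$, and put $a=(1-\epsilon)/\rho$. For a model-threshold pair $w=(\theta,c)$ and a loss $\ell$ with values in $[0,B]$, define

$$
f(w;z)=(1-\epsilon)c+a\,(\ell(\theta;z)-c)_++\epsilon\,\ell(\theta;z),
\qquad
F(w)=\frac1n\sum_k\sum_{z\in D_k}f(w;z).
$$

The task is to minimize $F$ over $\Theta\times[0,B]$. Minimizing over $c$ alone gives a mixture of the mean loss and the mean of its worst $\rho$ fraction (Rockafellar and Uryasev, 2000). We write $|\cdot|$ for the Euclidean norm.

## 4 Optimization Method

### 4.1 The Smoothed Objective

Let $\gamma>0$, and let $s:\mathbb R\to\mathbb R$ be any convex $(2/\gamma)$-smooth function with $0\le s(\cdot)-(\cdot)_+\le\gamma$. Replacing $(\cdot)_+$ by $s$ in $f$ defines $\tilde f$. Let $\tilde F_k$ be the mean of $\tilde f(\cdot\,;z)$ over $D_k$, and let $\tilde F=\sum_kp_k\tilde F_k$. We denote by $w^*$ a minimizer of $\tilde F$ over $\Theta\times[0,B]$.

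### 4.2 The FedSRCVaR Algorithm

The batch sizes $b_k$ are proportional to $n_k$, so the server's weights are the $p_k$.

> **Algorithm 1 (FedSRCVaR).** Start from $w^1=(\theta^1,B)$ with $\theta^1\in\Theta$. For $t=1,\dots,T$:
>
> 1. Each client $k$ sets $x_0^k=w^t$.
> 2. For $j=0,\dots,\tau-1$, it draws a batch $z_1,\dots,z_{b_k}$ from $D_k$ and sets $x_{j+1}^k=x_j^k-\frac{\eta}{b_k}\sum_i\nabla\tilde f(x_j^k;z_i)$.
> 3. The server forms $v^t=\sum_kp_kx_\tau^k$ and clips its threshold to $[0,B]$, which gives $w^{t+1}$.

Batches are independent across clients and steps. The original listing draws the batch outside the local loop and resets the iterate inside it. We follow the original analysis, which treats a round as $\tau$ successive unbiased steps.

We consider two outputs,

$$
\overline w_T=\frac1T\sum_{t=1}^Tw^t,\qquad\widehat w_T=\frac1T\sum_{t=1}^Tw^{t+1}.
$$

The first is the printed output. The second averages the pairs that the $T$ rounds produce.

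## 5 Algorithmic Analysis

We use the four assumptions of Papadaki et al. (2024).

**Assumption 5.1** For every $z$, the loss $\ell(\cdot\,;z)$ is convex, $G$-Lipschitz and $\beta$-smooth on $\Theta$, with values in $[0,B]$, where $B=1$.

**Assumption 5.2** The set $\Theta\subseteq\mathbb R^d$ is convex and has diameter at most $M$.

**Assumption 5.3** The batch gradient of client $k$ is unbiased for $\nabla\tilde F_k$ and has variance at most $\sigma_k^2$, where $\sum_kp_k\sigma_k^2\le\sigma^2$ and $\sum_kp_k^2\sigma_k^2\le\sigma^2/K$.

**Assumption 5.4** The local gradients satisfy $\sum_kp_k|\nabla\tilde F_k-\nabla\tilde F|^2\le\mu^2$.

The original proof applies an unconstrained theorem to the empirical objective. It therefore relies on two conventions, which we make explicit. The client distributions in the last two assumptions are the empirical ones, and the assumptions hold at all points the algorithm visits. In particular, the model iterates, which are never projected, lie in $\Theta$.

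The original variance assumption is stated for a common batch size $b$, which is the case $p_k=1/K$ and $\sigma_k=\sigma$. Our form also covers i.i.d. batches of unequal sizes $b_k\ge b$, with $\sigma_k^2=\sigma^2b/b_k$. The original heterogeneity assumption bounds the maximum over clients, so it implies ours.

Put

$$
R^2=M^2+B^2,\qquad L_0=a\Big(\beta+\frac{2G^2}{\gamma}\Big)+\epsilon\beta .
$$

Here $L_0$ is the printed smoothness constant. Throughout, $L$ is any positive number with

$$
L\ge\frac{L_0}{2}+\frac a\gamma. \tag{1}
$$

The choice $L=L_0$ is allowed whenever $L_0\ge2a/\gamma$, and in particular whenever $G\ge1$ or $\epsilon=1$.

The next lemma collects what we need about the objective. It is proved in Appendix A.1.

**Lemma 5.5** *Under Assumptions 5.1 and 5.2, the following hold on $\Theta\times\mathbb R$.*

1. *For every client $k$ and all $x,y$,*
$$
0\le\tilde F_k(y)-\tilde F_k(x)-\langle\nabla\tilde F_k(x),y-x\rangle\le L|y-x|^2. \tag{2}
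$$
2. *$F$ is convex, $0\le F\le\tilde F\le F+a\gamma$, and $F(\theta,B)\le B$.*
3. *Clipping the threshold to $[0,B]$ does not increase $F$.*

### 5.1 Progress in One Round

The following lemma replaces the imported theorem. Its proof, in Appendix A.2, uses only Eq. 2 and Assumptions 5.3 and 5.4. It therefore applies to federated averaging on any smooth convex objectives.

**Lemma 5.6 (One Round)** *Let Assumptions 5.1–5.4 hold and let $0<\eta\le1/(4L)$. Suppose a round starts at $w$, and let $v$ be its average before clipping. Then, for every fixed $u\in\Theta\times\mathbb R$,*

$$
\mathbb E\tilde F(v)-\tilde F(u)\le\frac{|w-u|^2-\mathbb E|v-u|^2}{2\eta\tau}+\frac{\eta\sigma^2}{K}+\frac92L\eta^2\tau\sigma^2+12L\eta^2\tau^2\mu^2. \tag{3}
$$

### 5.2 Convergence of Algorithm 1

The optimization error of an output $w$ is $\mathcal E_{opt}(w)=\mathbb E[F(w)-F(w^*)]$, where the expectation covers the data and the algorithm. Summing Eq. 3 over the rounds gives the main result, as shown in Appendix A.3.

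**Theorem 5.7 (Convergence of FedSRCVaR)** *Let Assumptions 5.1–5.4 hold, let $L$ satisfy Eq. 1, and take*

$$
\eta=\min\left\{\frac1{4L},\ \frac{\sqrt K\,R}{\sigma\sqrt{\tau T}},\ \Big(\frac{R^2}{\sigma^2\tau^2LT}\Big)^{1/3},\ \frac1\tau\Big(\frac{R^2}{\mu^2LT}\Big)^{1/3}\right\}, \tag{4}
$$

*where an entry with zero denominator is $+\infty$. Define*

$$
\Psi=\frac{2LR^2}{\tau T}+\frac32\cdot\frac{\sigma R}{\sqrt{K\tau T}}+\frac{(1-\epsilon)\gamma}{\rho}+\Big(\frac{LR^4}{T^2}\Big)^{1/3}\left(5\Big(\frac{\sigma^2}{\tau}\Big)^{1/3}+\frac{25}2\mu^{2/3}\right). \tag{5}
$$

*Then, for all $K,\tau,T\ge1$,*

$$
\mathcal E_{opt}(\widehat w_T)\le\Psi\qquad\text{and}\qquad\mathcal E_{opt}(\overline w_T)\le\Psi+\frac1T. \tag{6}
$$

**Interpretation of Theorem 5.7.** With $L=L_0$, Eq. 4 is the published learning rate. Eq. 5 is then the published bound, with its coefficients $(2,2,5,19)$ replaced by $(2,\frac32,5,\frac{25}2)$. The theorem departs from the printed claim in two ways, and Appendix B.1 shows that both are needed.

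(a) The printed output $\overline w_T$ gives weight $1/T$ to the untrained pair $w^1$. No number of local steps removes this error. One must either shift the index or add a term of order $1/T$, and Eq. 6 provides both versions.

(b) The constant $L_0$ omits the curvature in the threshold $c$. Our proof absorbs the omission when $G\ge1$, but for small $G$ and $\beta$ the printed claim is false. Replacing $G$ by $\max\{G,1\}$ always suffices.

Since $R\ge1$, the savings in the coefficients cover the extra $1/T$ once $T\ge\min\{4K\tau/\sigma^2,\ 1/(L\mu^2)\}$. For such $T$, and $L_0\ge2a/\gamma$, the printed inequality holds verbatim for the printed output.

## 6 Conclusions and Limitations

The convergence guarantee of FedSRCVaR follows from two elementary estimates of a single round, with no control of client drift. The rate is the known one, and the contribution is its proof. Like the original analysis, ours requires convex losses and assumes that the model iterates remain in $\Theta$. We make no claim about the shadow sequence. We also do not reprove the separate excess risk bound of Papadaki et al. (2024, Lemma 5.7), because its dependence on the batch size is incorrect (Appendix B.2).

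## A Analysis of Algorithm 1

### A.1 Properties of the Objective

**Proof of Lemma 5.5.**

**1.** We have $0\le s'\le1$, since a tangent of $s$ with any other slope would somewhere exceed $(\cdot)_++\gamma$. Write $\Delta_\phi(y,x)=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle$. Fix $z$, and let $m(\theta,c)=\ell(\theta;z)-c$, which is $\sqrt{G^2+1}$-Lipschitz. By the chain rule,

$$
\Delta_{\tilde f}(y,x)=a\,\Delta_s\big(m(y),m(x)\big)+\big(a\,s'(m(x))+\epsilon\big)\Delta_\ell(y,x).
$$

Both terms are nonnegative. By the smoothness of $s$ and $\ell$, their sum is at most

$$
\Big(\frac{a(G^2+1)}\gamma+\frac{(a+\epsilon)\beta}2\Big)|y-x|^2=\Big(\frac{L_0}2+\frac a\gamma\Big)|y-x|^2.
$$

Averaging over $z\in D_k$ gives Eq. 2.

**2.** The function $f$ is a sum of convex functions, and $f\le\tilde f\le f+a\gamma$ by the choice of $s$. Since $c+(\ell-c)_+/\rho\ge\ell$, we have $f\ge\ell\ge0$. At $c=B$, we have $f=(1-\epsilon)B+\epsilon\ell\le B$.

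**3.** As a function of $c$, $f$ has slope $1-\epsilon-a\le0$ for $c<0$, and slope $1-\epsilon\ge0$ for $c>B$. ∎

### A.2 Progress in One Round

We use two pointwise facts. First, subtracting the lower bound of Eq. 2 at $u$ from its upper bound at $y$ gives a three-point inequality. Second, expanding a square gives an identity for any step $y=x-\alpha(g+\xi)$ with $\alpha>0$. The identity and the inequality are

$$
\langle g,y-u\rangle=\frac{|x-u|^2-|y-u|^2}{2\alpha}+\frac\alpha2\big(|\xi|^2-|g|^2\big)-\langle\xi,x-u\rangle, \tag{7}
$$

$$
\tilde F_k(y)-\tilde F_k(u)\le\langle\nabla\tilde F_k(x),y-u\rangle+L|y-x|^2. \tag{8}
$$

**Proof of Lemma 5.6.** Put $h=\eta\tau$. Write the local steps as $x_{j+1}^k=x_j^k-\eta(g_j^k+\xi_j^k)$, where $g_j^k=\nabla\tilde F_k(x_j^k)$. Then $v=w-h(\bar g+\bar\xi)$, where a bar denotes the average $\frac1\tau\sum_{j=0}^{\tau-1}\sum_kp_k$.

Regard $k$ as a random index with law $(p_k)$, independent of the batches, and drop the superscript. Expectations now include $k$, and $\|X\|^2$ denotes $\mathbb E|X|^2$. Since $v$ does not depend on the random index, $\mathbb E\tilde F_k(v)=\mathbb E\tilde F(v)$. The noises have mean zero given the past, and are conditionally independent across clients. Assumption 5.3 therefore gives

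$$
\|\xi_j\|^2\le\sigma^2,\qquad\mathbb E\bar\xi=0,\qquad\|\bar\xi\|^2\le\frac{\sigma^2}{K\tau}.
$$

Define

$$
e=\mathbb E\tilde F(v)-\tilde F(u)-\frac{\|w-u\|^2-\|v-u\|^2}{2h},\qquad Q=\frac1\tau\sum_{j=1}^\tau\|v-x_j\|^2,
$$

and $Q_0=\frac92h\eta\sigma^2+12h^2\mu^2$. We must show that $e\le\eta\sigma^2/K+LQ_0$.

**1. The round as one step.** Apply Eq. 8 with $x=x_j$ and $y=v$, and average over $j=0,\dots,\tau-1$. Separating the term $j=0$,

$$
\mathbb E\tilde F(v)-\tilde F(u)\le\mathbb E\langle\bar g,v-u\rangle+\frac L\tau\|v-w\|^2+LQ.
$$

Since $L\eta\le\frac14$, the middle term is $L\eta h\|\bar g+\bar\xi\|^2\le\frac h2(\|\bar g\|^2+\|\bar\xi\|^2)$. Expand the first term by Eq. 7 with $\alpha=h$. The terms in $\|\bar g\|^2$ cancel, leaving

$$
e\le h\|\bar\xi\|^2+LQ\le\frac{\eta\sigma^2}K+LQ. \tag{9}
$$

This proves the lemma if $Q\le Q_0$.

**2. Each client on its own.** Let $S_j=\mathbb E\tilde F_k(x_j)$ and $V=\|v-x_\tau\|^2$. Apply Eqs. 7 and 8 to the step from $x_j$ to $x_{j+1}$. We have $\|x_{j+1}-x_j\|^2=\eta^2(\|g_j\|^2+\|\xi_j\|^2)$, so $\|g_j\|^2$ has coefficient $L\eta^2-\eta/2\le0$. Hence

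$$
S_{j+1}-\tilde F(u)\le\frac{\|x_j-u\|^2-\|x_{j+1}-u\|^2}{2\eta}+\Big(\frac\eta2+L\eta^2\Big)\sigma^2.
$$

Because $v$ is the mean of $x_\tau$ over clients, $\|x_\tau-u\|^2=\|v-u\|^2+V$. Averaging over $j$ thus gives

$$
\frac1\tau\sum_{j=1}^\tau S_j-\tilde F(u)\le\frac{\|w-u\|^2-\|v-u\|^2}{2h}-\frac V{2h}+\Big(\frac\eta2+L\eta^2\Big)\sigma^2. \tag{10}
$$

We now compare $\mathbb E\tilde F(v)$ with each $S_j$. By convexity, $\tilde F_k(v)\le\tilde F_k(x_\tau)+\langle\nabla\tilde F_k(v),v-x_\tau\rangle$. As $v-x_\tau$ averages to zero over clients, we may subtract $\nabla\tilde F(v)$ from the gradient without changing the expectation. Assumption 5.4 then yields

$$
\mathbb E\tilde F(v)\le S_\tau+\mu\sqrt V\le S_\tau+\frac V{8h}+2h\mu^2. \tag{11}
$$

Fix $1\le j\le\tau$, and put $A_j=\eta\sum_{i=j}^{\tau-1}\|g_i\|^2$. By Eq. 2, $S_{i+1}\le S_i-\eta\|g_i\|^2+L\eta^2(\|g_i\|^2+\sigma^2)$. Summing over $j\le i<\tau$ and using $L\eta\le\frac14$,

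$$
S_\tau\le S_j-\frac34A_j+(\tau-j)L\eta^2\sigma^2. \tag{12}
$$

Finally,

$$
v-x_j=(v-x_\tau)-\eta\sum_{i=j}^{\tau-1}g_i-\eta\sum_{i=j}^{\tau-1}\xi_i .
$$

The three terms have mean squares at most $V$, $hA_j$ and $(\tau-j)\eta^2\sigma^2$. Since $\frac49+\frac29+\frac13=1$, Cauchy–Schwarz bounds $\|v-x_j\|^2$ by their sum with coefficients $\frac94$, $\frac92$ and $3$. Dividing by $6h$,

$$
\frac{\|v-x_j\|^2}{6h}\le\frac{3V}{8h}+\frac34A_j+\frac{\tau-j}{2\tau}\eta\sigma^2. \tag{13}
$$

Add Eqs. 11–13, average over $j=1,\dots,\tau$, and add Eq. 10. All terms in $S_j$, $A_j$ and $V$ cancel. The mean of $\tau-j$ is $(\tau-1)/2$, so

$$
e+\frac Q{6h}\le2h\mu^2+\frac34\eta\sigma^2+\frac{\tau+1}2L\eta^2\sigma^2\le\frac{Q_0}{6h}+Lh\eta\sigma^2.
$$

If $Q>Q_0$, this gives $e\le Lh\eta\sigma^2\le LQ_0$, which proves the remaining case. ∎

### A.3 Convergence of Algorithm 1

**Proof of Theorem 5.7.** Condition on the data. Clipping does not increase the distance to $w^*$, so $|w^{t+1}-w^*|\le|v^t-w^*|$. By Lemma 5.5,

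$$
F(w^{t+1})-F(w^*)\le\tilde F(v^t)-\tilde F(w^*)+a\gamma.
$$

Apply Lemma 5.6 with $u=w^*$ to each round, conditionally on its past, and average over $t$. The distances telescope and $|w^1-w^*|\le R$, so

$$
\frac1T\sum_{t=1}^T\mathbb EF(w^{t+1})-F(w^*)\le\frac{R^2}{2\eta\tau T}+\frac{\eta\sigma^2}K+\frac92L\eta^2\tau\sigma^2+12L\eta^2\tau^2\mu^2+a\gamma. \tag{14}
$$

Let $\eta_1,\dots,\eta_4$ be the entries of Eq. 4, and put $r_i=R^2/(\eta_i\tau T)$. Explicitly,

$$
r_1=\frac{4LR^2}{\tau T},\quad r_2=\frac{\sigma R}{\sqrt{K\tau T}},\quad r_3=\Big(\frac{LR^4\sigma^2}{\tau T^2}\Big)^{1/3},\quad r_4=\Big(\frac{LR^4\mu^2}{T^2}\Big)^{1/3}.
$$

The first term on the right of Eq. 14 is $\frac12\max_ir_i\le\frac12\sum_ir_i$. The inequalities $\eta\le\eta_2,\eta_3,\eta_4$ give, in turn,

$$
\frac{\eta\sigma^2}K\le r_2,\qquad L\eta^2\tau\sigma^2\le r_3,\qquad L\eta^2\tau^2\mu^2\le r_4.
$$

The right side of Eq. 14 is therefore at most $\frac12r_1+\frac32r_2+5r_3+\frac{25}2r_4+a\gamma=\Psi$.

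Convexity of $F$ gives the bound for $\widehat w_T$. Replacing $w^{t+1}$ by $w^t$ changes the left side of Eq. 14 by $\mathbb E[F(w^1)-F(w^{T+1})]/T$. By Lemma 5.5 this is at most $B/T=1/T$, which gives the bound for $\overline w_T$. Taking the expectation over the data completes the proof. ∎

## B Counterexamples to the Printed Statements

Nothing in this appendix is used in the proofs above.

### B.1 Necessity of the Two Corrections

Take one client, $\Theta=[0,1]$, the constant loss $\ell\equiv\frac14$, $\epsilon=\rho=\frac12$, and $s(m)=\gamma\log(1+e^{m/\gamma})$. Then $a=1$, the model $\theta$ never moves, and

$$
F(\theta,c)=\frac14+\frac12\Big|c-\frac14\Big|,\qquad\partial_c\tilde F=\frac12\tanh\frac{c-1/4}{2\gamma}.
$$

The optimal threshold is $\frac14$. We may take $\sigma=\mu=0$ and any $G,\beta>0$. The printed learning rate is then $1/(4L_0)$, and the printed bound is $4L_0/(\tau T)+\gamma$. Both violations below are strict, so they persist for small positive $\sigma$ and $\mu$.

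**The output index.** Let $G=\beta=1$, so that $L=L_0$ satisfies Eq. 1 and $\eta\le\gamma/8$. Since $\tanh x\le x$ for $x\ge0$, all thresholds stay at or above $\frac14$. The first threshold is $1$, so $\mathcal E_{opt}(\overline w_T)\ge3/(8T)$. For any $T$, this exceeds the printed bound when $\gamma<3/(8T)$ and $\tau$ is large. The order of the extra term in Eq. 6 is therefore sharp.

**The smoothness constant.** Let $\tau=1$, $T=2$ and $\gamma=\frac1{16}$, and let $G=\beta\to0$. Then $L_0\to0$ and $\eta\to\infty$, so the server's thresholds are eventually $1,0,1$. Both outputs have threshold $\frac12$ and error $\frac18$, while the printed bound tends to $\frac1{16}$.

### B.2 The Excess Risk Bound

Let $\mathcal E_r$ be the expected population risk of the output minus the expected minimum empirical risk. For one client with batch size $b$, and $\epsilon=\tau=1$, Lemma 5.7 of Papadaki et al. (2024) asserts

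$$
\mathcal E_r\le GR\sqrt{\frac{2/n+1/T}{b}}
\qquad\text{whenever}\qquad
nbR^2\Big(\frac{\beta(1+\rho)}{\rho G}\Big)^2\le T(n+2T).
$$

Take $\Theta=[-2,2]$, $z$ uniform on $\{-1,1\}$, and $\ell(\theta;z)=\frac18\big(2+\theta z+(|\theta|-1)_+^2\big)$. Let $b=n$ and $T=n^2$. For large $n$ the condition holds, and the prescribed learning rate, of order $1/n$, keeps the iterates in $\Theta$. The asserted bound is $O(1/n)$.

Every model has population risk at least $\frac14$. If $\bar z$ is the sample mean, the model $\theta=-\operatorname{sign}(\bar z)$ has empirical risk $\frac14-|\bar z|/8$. Hence $\mathcal E_r\ge\mathbb E|\bar z|/8$, which is of order $n^{-1/2}$ and exceeds the asserted bound for large $n$.
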